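\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\proj}[1]{P^{\perp}_{#1}}
\DeclareMathOperator{\sech}{sech}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

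\title{Subspace Selection in Self-Attention with Partial Rotary Embeddings:\\
A Sharp Transition for the Consensus Point on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With rotary position embeddings (RoPE), every point of the sphere is a
consensus equilibrium of self-attention, and the attention matrix there
depends on how the point divides its energy among the rotary planes. We ask
which point the flow selects. For partial RoPE with $k\ge4$ unrotated
coordinates and $n\to\infty$ independent uniform tokens, the behavior changes
at an explicit inverse temperature $\beta_k=1+1/k+O(k^{-2})$. On both sides of
$\beta_k$ the tokens first leave the rotated planes and condense on the
unrotated subspace, where they remain for a time of order $\log n$. For
$0<\beta<\beta_k$ they then reverse course. They collapse to a point that is
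asymptotically orthogonal to this subspace and uniform on the unit sphere of
the rotated planes. For $\beta_k<\beta\le k/2$ they instead break symmetry
inside the unrotated subspace. If also $\beta\le k^{2/3}/8$, we prove that they
collapse there, so that attention becomes blind to position. In both collapse
regimes we determine the collapse time up to a bounded error. The proof follows
the sampling fluctuation from initialization to consensus and needs no
Lyapunov function for the full flow.
\end{abstract}

\section{Introduction}

In the continuous-depth picture of a Transformer, tokens are interacting
particles on a sphere \cite{glpr}. With identity weights and no positional
encoding, almost every initial state converges to a single point
\cite{mtg,crmb,pry}. The location of that point is immaterial, since the model
is invariant under all rotations.

RoPE \cite{su} removes this invariance. Ye \cite{ye} showed that when queries
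and keys are rotated and values are not, every consensus state is still an
equilibrium, but these equilibria are no longer equivalent. The attention
matrix and its spectral gap depend on the energy of the consensus point in
each rotary plane. For $\beta>0$, attention at consensus is uniform exactly
when all of this energy lies in \emph{invisible} planes, those on which all
positions act by the same rotation. In \cite{ye} the plane energies are free
parameters. Here we treat them as an outcome of the dynamics: \emph{do random
tokens collapse in the planes that see position, or in those that do not?}

We study this question for partial RoPE, which leaves a subspace $U$ unrotated
and is used in GPT-J, GPT-NeoX and Pythia \cite{barbero,khan}. Write
$V=U^\perp$ for the sum of the rotated planes. The mean-field equation suggests
that $U$ is always selected, because the rotations average out and drive every
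token to the equator $\Sph(U)$. At small $\beta$ the truth is the opposite.
The uniform law on the equator is unstable, and sampling noise can push the
cloud off it in two ways. A common drift inside $U$ grows at rate about $1-1/k$,
since tokens that already point along the drift cannot follow it. A common
drift into $V$ avoids this loss but works against the pull of the equator, and
grows at rate about $1-\beta/k$. The faster drift determines the outcome.

Our results are as follows.

\begin{enumerate}[leftmargin=2em]
\item We compute both growth rates exactly. They cross at a single inverse
temperature $\beta_k\in(0,k/2]$, the root of an explicit Bessel equation.
\item For every even $k\ge4$ we prove that the finite system condenses on the
equator and leaves it at an explicit logarithmic time. It leaves toward $V$
if $\beta<\beta_k$ and inside $U$ if $\beta_k<\beta\le k/2$.
\item We find the limit law of the consensus point. It is uniform on
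$\Sph(V)$ for all $0<\beta<\beta_k$, and uniform on $\Sph(U)$ for
$\beta_k<\beta\le k^{2/3}/8$. The second interval is nonempty for every
$k\ge26$.
\item We deduce which value of the spectral gap of \cite{ye} is observed from
random data.
\end{enumerate}

The statements are asymptotic in the number of tokens, at fixed dimension and
temperature. Sections~\ref{sec:equator} and~\ref{sec:selection} state them,
and the appendices contain the proofs.

\section{Related work and contribution boundary}

\paragraph{Collapse from random initialization.}
Almost-global synchronization without positions is proved in
\cite{mtg,crmb,pry}. Those arguments use a gradient structure, and the natural
RoPE energy is not monotone \cite{ye}. Chen, Lin, Polyanskiy and Rigollet
\cite{clpr} obtain mean-field convergence rates when $\beta$ is small in terms
of the initial density.

The closest analysis is that of Bruno, Pasqualotto and Agazzi \cite{bpa1}. For
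position-free attention they identify the spherical harmonic that grows out of
uniform data, and they follow it for a logarithmic time until it is
macroscopic. The form of the cluster state reached afterward is their
Assumption~3. Our growth rates inside $U$ are theirs up to normalization, and
we borrow their division of the evolution into phases. In our problem the
background solution is not stationary, so the Gaussian seed of the instability
must be carried through a nonlinear transient. We also prove that the unstable
mode leads to consensus, and we follow the finite system to $t=\infty$.

\begin{table}[ht]
\centering\small
\caption{The closest results on collapse and selection.}
\begin{tabular}{@{}P{0.18\linewidth}P{0.38\linewidth}P{0.37\linewidth}@{}}
\toprule
Work & Result & What is added here\\
\midrule
Ye \cite{ye} & RoPE gap at a given consensus point; convergence from
localized data & Law of that point, and convergence, from uniform data\\
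Bruno et al.\ \cite{bpa1} & Dominant mode near the uniform state; cluster
limit assumed & Moving background; collapse and its time proved\\
Bruno et al.\ \cite{bpa2} & Alignment with a subspace as $\beta\to\infty$;
later phases start inside it & Sharp criterion for sampling noise to undo
an alignment\\
Kuehn and Yoon \cite{ky} & Selection by the spectrum of the value matrix &
Selection with identity values, among a full sphere of equilibria\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Subspace selection and positional encoding.}
Learned matrices can steer tokens toward a leading eigenspace
\cite{kpr,bpa2,ky}. In our model a single cluster feels no force anywhere on
the sphere, so selection must happen before the cluster forms. Imaizumi et al.\
\cite{ikih} study a RoPE gradient model in which the force is rotated along
with the score, and show that its energy maximizers are spread out. That is a
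different flow. Barbero et al.\ \cite{barbero} observe that trained models
place most query and key norm in slow planes. Their observation concerns
learned weights, which we do not model.

\paragraph{Methods.}
The vector fields $x\mapsto\proj xw$ are the destabilizing directions used in
\cite{mtg,crmb}. They generate the conformal maps that solve the $\beta=0$
model \cite{lms}, which suggested the coordinates of
Proposition~\ref{prop:orbit}. Exit from a saddle in logarithmic time along its
leading direction is classical for small random perturbations in finite
dimension \cite{kifer,bakhtin}. We are not aware of earlier work on the law of
the consensus point under RoPE.

\section{Partial-RoPE spherical self-attention}

Let $\R^d=U\oplus V$, where $k=\dim U\ge4$ is even and $V$ is the orthogonal
sum of $m\ge1$ planes. Write $\Pi_U,\Pi_V$ for the orthogonal projections and
$\Sph(U),\Sph(V)$ for the unit spheres. Let $\T$ be the torus of rotations that
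fix $U$ and rotate each plane separately. Fix distinct frequencies
$\omega_1,\dots,\omega_m\in(0,\pi)$, and let $R_j\in\T$ rotate plane $\ell$
through the angle $j\omega_\ell$. No Diophantine condition is imposed. The flow
of \cite{ye} at positions $1,\dots,n$ is
\begin{equation}\label{eq:flow}
\dot x_i=\proj{x_i}\sum_{j=1}^nA_{ij}x_j,\qquad
A_{ij}=\frac{\e^{\beta\ip{R_ix_i}{R_jx_j}}}
{\sum_l\e^{\beta\ip{R_ix_i}{R_lx_l}}},\qquad \proj x=I-xx^\top .
\end{equation}
Throughout, $0<\beta\le k/2$, and the $x_j(0)$ are independent and uniform on
$\Sph^{d-1}$. Constants may depend on $k$, $m$, $\beta$ and the frequencies,
but not on $n$. Define the projected tokens and the visible energy by
\[
v_j=\frac{\Pi_Ux_j(0)}{|\Pi_Ux_j(0)|},\qquad
a_V(t)=\frac1n\sum_j|\Pi_Vx_j(t)|^2 .
\]

We write the mean-field equation in terms of random variables. On a probability
space carrying a rotation $g\in\T$ and a unit vector $X_0$, it reads
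\begin{equation}\label{eq:mf}
\dot X=\proj X\,
\frac{\E'\bigl[\e^{\beta\ip{gX}{g'X'}}X'\bigr]}{\E'\,\e^{\beta\ip{gX}{g'X'}}},
\end{equation}
where $\E'$ averages over an independent copy $(g',X')$. The uniform
probability on $\{1,\dots,n\}$ recovers \eqref{eq:flow}. The coefficients are
Lipschitz and the denominator is at least $\e^{-\beta}$. By Dobrushin's
coupling argument \cite{dobrushin}, the law of $(g,X_t)$ therefore depends
weakly continuously on that of $(g,X_0)$, uniformly on bounded time intervals.

\section{The equatorial state and its unstable directions}
\label{sec:equator}

\subsection{Two competing growth rates}

With $I_\nu$ the modified Bessel function, put
\begin{equation}\label{eq:rates}
\lambda_p(z)=\frac{I_{p/2}(z)}{I_{p/2-1}(z)},\qquad
\rho_V=1-\lambda_k(\beta),\qquad
\rho_U=\frac{k-1}{\beta}\,\lambda_k(\beta).
\end{equation}

\begin{proposition}[Equatorial spectrum]\label{prop:spectrum}
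If $v$ is uniform on $\Sph(U)$, then $X=v$ is an equilibrium of \eqref{eq:mf}.
Its linearization $\cL$ is self-adjoint on square-integrable tangent fields and
preserves both the $U$-valued and the $V$-valued ones. The top of its spectrum
on these two spaces is $\rho_U$ and $\rho_V$, respectively. Each is an isolated
eigenvalue, with eigenspaces $\{\proj vw:w\in U\}$ and $\{\proj vw:w\in V\}$.
\end{proposition}

\begin{proposition}[Critical inverse temperature]\label{prop:critical}
The equation
\begin{equation}\label{eq:critical}
\beta\left(1-\frac{I_{k/2+1}(\beta)}{I_{k/2}(\beta)}\right)=1
\end{equation}
has exactly one root $\beta_k$ in $(0,k/2]$. It satisfies $1<\beta_k<1+2/k$ and
$\beta_k=1+1/k+O(k^{-2})$. One has $\rho_V>\rho_U$ for $\beta<\beta_k$ and
$\rho_U>\rho_V$ for $\beta>\beta_k$. Moreover, $\rho_U\ge3/5$.
\end{proposition}

For example, $\beta_4\approx1.254$. From now on $\beta\ne\beta_k$, and
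\begin{equation}\label{eq:winner}
(E,\rho)=\begin{cases}(V,\rho_V),&\beta<\beta_k,\\
(U,\rho_U),&\beta>\beta_k,\end{cases}
\qquad T_n=\frac{\log n}{2\rho}.
\end{equation}

\subsection{Orbits from the equator to consensus}

For a unit vector $w$, let $\mathcal M^w_D$ be the time-$D$ map of
$\dot x=\proj xw$. It moves points along meridians toward $w$ and adds $D$ to
$\operatorname{artanh}\ip xw$. Let $v$ be uniform on $\Sph(U)$ and independent
of $g$. For $\delta>0$, let $X^\delta$ solve \eqref{eq:mf} with
$X^\delta_0=\mathcal M^w_\delta(v)$. If $w\in U$, then $X^\delta_t\in U$ for
all $t$.

\begin{proposition}[Connecting orbits]\label{prop:orbit}
Suppose that $w\in\Sph(V)$, or that $w\in\Sph(U)$ and
$1\le\beta\le k^{2/3}/8$. Then $X^\delta_t=\mathcal M^w_{D_t(v)}(v)$, and there
is a deterministic function $\underline D$ with
\[
\underline D(t)\le D_t(v)\le2\underline D(t),\qquad \underline D(0)=\delta,
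\qquad \frac{\mathrm d}{\mathrm dt}\underline D\ge\frac12\tanh\underline D .
\]
In particular $X_t^\delta\to w$ almost surely, however small $\delta$ is.
\end{proposition}

For $w\in V$ the solution is explicit. For $w\in U$ this is a statement about
position-free attention. Its proof writes the meridian speed as an average of
past displacements, and this identity yields an invariant cone.

\section{Condensation, escape, and the selected consensus point}
\label{sec:selection}

\begin{theorem}[Condensation and escape]\label{thm:escape}
There are constants $c_0,\sigma>0$ and random vectors $\zeta_n\in E$,
converging in law to $N(0,\sigma^2I_E)$, with the following property. For every
$\alpha>0$ there is $C$ such that, with probability at least $1-\alpha-o(1)$,
\begin{align}
\frac1n\sum_j|x_j(t)-v_j|&\le C\bigl(\e^{-c_0t}+\e^{\rho(t-T_n)}\bigr)
&&\text{for all }t\ge0,\label{eq:plateau}\\
\frac1n\sum_j\bigl|x_j(t)-v_j-\e^{\rho(t-T_n)}\proj{v_j}\zeta_n\bigr|
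&\le C\e^{2\rho(t-T_n)}+o(1)&&\text{for all }t\ge T_n/2.\label{eq:escape}
\end{align}
\end{theorem}

Thus a typical token discards its rotary coordinates and waits at its
projection $v_j$ until about time $T_n$. Our main result describes what follows.

\begin{theorem}[The selected consensus point]\label{thm:main}
Suppose that $0<\beta<\beta_k$ or $\beta_k<\beta\le k^{2/3}/8$. With
probability tending to one as $n\to\infty$, all tokens converge to a common
point $x_\infty$, and $x_\infty-\zeta_n/|\zeta_n|\to0$ in probability.
Consequently
\[
x_\infty\ \Longrightarrow\
\begin{cases}\mathrm{Unif}\,\Sph(V),&0<\beta<\beta_k,\\
\mathrm{Unif}\,\Sph(U),&\beta_k<\beta\le k^{2/3}/8.\end{cases}
\]
For each $\alpha\in(0,1)$, the last time at which
$\frac1n\sum_j|x_j(t)-x_\infty|\ge\alpha$ is $T_n+O_{\mathbb P}(1)$.
\end{theorem}

At $\beta=0$ the flow commutes with all rotations, so $x_\infty$ is uniform on
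the whole of $\Sph^{d-1}$. The limit law is therefore discontinuous at
$\beta=0$ as well. The next statement shows that $\beta_k$ is the exact
threshold for the reversal in every dimension considered, including those with
$k<26$.

\begin{theorem}[Sharpness of the reversal]\label{thm:sharp}
Let $k\ge4$ be even. The following limits hold in probability.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $t_n\to\infty$ and $t_n-T_n\to-\infty$, then $a_V(t_n)\to0$.
\item If $\beta<\beta_k$, then $a_V(T_n+\tau_n)\to1$ for every sequence
$\tau_n\to\infty$.
\item If $\beta_k<\beta\le k/2$, then $a_V(T_n+\tau)\to0$ for every fixed
$\tau$, and hence along some sequence $\tau_n\to\infty$.
\end{enumerate}
\end{theorem}

Finally, let $\gamma_n$ be the spectral gap of the attention matrix at the
selected point. By \cite{ye}, this is the slowest linear rate of convergence to
consensus at that point.

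\begin{corollary}[The observed consensus gap]\label{cor:gap}
If $\beta_k<\beta\le k^{2/3}/8$, then at $x_\infty$ one has
$\max_{i,j}|nA_{ij}-1|\to0$ and $\gamma_n\to1$ in probability. If
$\beta<\beta_k$, the energies of $x_\infty$ in the rotated planes converge in
law to a uniform point $(a_1,\dots,a_m)$ of the simplex. If in addition
$\pi,\omega_1,\dots,\omega_m$ are rationally independent, then
\[
\gamma_n\ \Longrightarrow\
1-\frac{I_1(\beta\max_\ell a_\ell)}{I_0(\beta\max_\ell a_\ell)} .
\]
\end{corollary}

\section{Limitations and open problems}

The model has identity weights, one head and no mask, and the frequencies on
$U$ are exactly zero. Slow nonzero frequencies, the cases $k=0,2$, and the
critical value $\beta=\beta_k$ are not covered.

For $\beta_k<\beta\le k/2$ with $\beta>k^{2/3}/8$, we prove that the escape
takes place inside $U$, but we do not identify the final state. The only
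missing ingredient is Proposition~\ref{prop:orbit}, whose constants we have not
optimized. For larger $\beta$, higher harmonics eventually dominate
\cite{bpa1}, and one would have to follow a sequence of cluster mergers.

We give no rate in $n$ and report no simulations. For bounded $\beta$ the two
growth rates differ by $O(1/k)$, so we expect the selection to emerge slowly
when $k$ is large. The theorems make no quantitative claim about trained
networks at practical context lengths.

\section{Conclusion}

Partial RoPE exerts no force on a consensus state, yet it determines where
random tokens reach consensus. Averaging over positions first empties the
rotary planes. Below $\beta_k$, sampling noise then moves the entire cloud into
them. Above $\beta_k$, in the stated range, the cloud collapses in the
unrotated subspace and attention forgets position. The subspace occupied at
intermediate depth can therefore be orthogonal to the one reached at infinite
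depth.

\appendix
\numberwithin{equation}{section}

\section{Proofs for the equatorial state}

\subsection{Bessel identities and the spectrum}

Let $\cI_p(z)=\Gamma(p/2)(2/z)^{p/2-1}I_{p/2-1}(z)$. This even entire function
is the mean of $\e^{zx_1}$ over $x\in\Sph^{p-1}$. The Bessel recurrences read
\begin{equation}\label{eq:recurrence}
\cI_p'=\frac zp\,\cI_{p+2},\qquad
\cI_p=\cI_{p+2}+\frac{z^2}{p(p+2)}\,\cI_{p+4}.
\end{equation}
With $q_p=\cI_{p+2}/\cI_p$, they give $\lambda_p=zq_p/p$ and
$1/\lambda_p=p/z+\lambda_{p+2}$. The product formula
$\cI_p(z)=\prod_i(1+z^2/j_i^2)$ over the positive zeros of $J_{p/2-1}$
\cite[\S15.41]{watson} gives $q_p=2p\sum_i(z^2+j_i^2)^{-1}$. Hence $q_p$ is a
convex decreasing function of $z^2\ge0$. Reading its slope at zero from
\eqref{eq:recurrence}, we get
\begin{equation}\label{eq:q}
0<q_p\le q_p(0)=1,\qquad
0\le-\frac{\mathrm dq_p}{\mathrm d(z^2)}\le\frac1{p(p+2)} .
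\end{equation}
In particular $z\lambda_p'(z)\le\lambda_p(z)\le z/p$.

\begin{proof}[Proof of Proposition~\ref{prop:spectrum}]
At $X=v$ the attention average is $\lambda_k(\beta)v$, whose tangent projection
vanishes. Let $\mathsf Y_{li}$ be orthonormal spherical harmonics of degree $l$
on $\Sph(U)$. By the Funk--Hecke formula,
\[
\frac{\e^{\beta\ip v{v'}}}{\cI_k(\beta)}
=\sum_{l,i}\mu_l\,\mathsf Y_{li}(v)\mathsf Y_{li}(v'),\qquad
\mu_0=1,\quad \mu_{l+1}=\lambda_{k+2l}(\beta)\,\mu_l .
\]
A $V$-valued perturbation $\xi$ changes the scores only at second order, so
\[
\cL\xi=\sum_{l,i}\mu_l\,\mathsf Y_{li}(v)\,\E[\mathsf Y_{li}(v)\xi]
-\lambda_k(\beta)\,\xi .
\]
The top eigenvalue is $\rho_V$, attained exactly on constant fields.

A $U$-valued perturbation evolves by the position-free flow on $\Sph(U)$, whose
velocity at $x$ is $\beta^{-1}\nabla_x\log\E'\e^{\beta\ip x{X'}}$. This
velocity vanishes identically at equilibrium, so
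\[
\cL\xi=\sum_{l,i}\frac{\mu_l}{\beta}\,\nabla\mathsf Y_{li}(v)\,
\E\ip{\nabla\mathsf Y_{li}(v)}{\xi}.
\]
The nonzero eigenvalues are $l(l+k-2)\mu_l/\beta$ for $l\ge1$, and the first
is $\rho_U$. The ratio of consecutive ones is
\[
\frac{(l+1)(l+k-1)}{l(l+k-2)}\,\lambda_{k+2l}(\beta)
\le\frac{2k}{k-1}\cdot\frac{\beta}{k+2}\le\frac{k^2}{k^2+k-2}<1 .
\]
The gradients of degree-one harmonics are the fields $\proj vw$ with $w\in U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Put $\varphi(\beta)=\beta(1-\lambda_{k+2}(\beta))$. The recurrence for
$1/\lambda_k$ gives $\rho_V-\rho_U=\lambda_k(1-\varphi)/\beta$. On $(0,k/2]$ we
have $\varphi'\ge1-2\beta/(k+2)>0$. Also $\varphi(1)<1$ and
$\varphi(1+2/k)\ge(1+2/k)(1-1/k)>1$. This locates the root and gives the signs.
The expansion follows from $\beta_k=1/(1-\lambda_{k+2}(\beta_k))$ and
\eqref{eq:q}. Finally,
$\rho_U=(k-1)/(k+\beta\lambda_{k+2})\ge(k-1)/(5k/4)\ge3/5$.
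\end{proof}

\subsection{Connecting orbits}

For $h,H\in[-1,1]$ put $z=\beta\sqrt{(1-h^2)(1-H^2)}$ and
\[
\cK_0(h,H)=\e^{\beta hH}\cI_{k-1}(z),\qquad
\cK_1(h,H)=\e^{\beta hH}\cI_{k+1}(z).
\]
Both kernels are smooth and positive. The first is the mean of
$\e^{\beta\ip x{x'}}$ on $\Sph(U)$ when $x$ has height $\ip xw=h$ and $x'$ is
uniform at height $H$. Given $D:\R\to(0,\infty)$, set
\[
h_0(s)=\tanh s,\qquad H(s)=\tanh(s+D(s)),\qquad \Delta=H-h_0\in(0,2),
\]
\begin{equation}\label{eq:u}
u(h)=\frac1\beta\,\partial_h\log\int_\R\cK_0(h,H(s))\sech^{k-1}s\dd s .
\end{equation}

\begin{lemma}[Invariant cone]\label{lem:cone}
Let $1\le\beta\le k^{2/3}/8$ and $\eta=\frac12\log2$. If $D$ is $C^1$ and
$|D'|\le\Delta/2$, then $u\ge\frac12\tanh D(0)$ and $|u'|<\eta u$ on $[-1,1]$.
\end{lemma}

\begin{proof}
The hypothesis forces $k\ge24$. Put $\varsigma=k^{-1/3}<0.35$ and
$\hat\beta=\beta/(k-1)$. Then
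\begin{equation}\label{eq:small}
\beta\varsigma^2\le1/8,\qquad \hat\beta\le0.131\,\varsigma\le0.046 .
\end{equation}
Fix $h$, and let $\langle\cdot\rangle$ denote the mean under the density
proportional to $\cK_0(h,H(s))\sech^{k-1}s$.

\emph{Step 1: the speed is an average of displacements.} By
\eqref{eq:recurrence},
\begin{equation}\label{eq:Kh}
\frac1\beta\partial_h\cK_0=H\cK_0-\hat\beta h(1-H^2)\cK_1
=H\cK_1-\frac{1-H^2}{k-1}\,\partial_H\cK_1 .
\end{equation}
Since $H'=(1-H^2)(1+D')$, integration by parts gives
\[
\int\frac{(1-H^2)(1+D')}{k-1}\,\partial_H\cK_1\,\sech^{k-1}s\dd s
=\int h_0\,\cK_1\sech^{k-1}s\dd s .
\]
Substituting both identities in \eqref{eq:u}, we obtain
\begin{equation}\label{eq:average}
u=\langle\Delta(1+\theta)\rangle,\qquad
1+\theta=q_{k-1}(z)\Bigl[1+\hat\beta\,\frac{D'}{\Delta}(1-H^2)\,\chi\Bigr],
\end{equation}
where $\chi=\beta^{-1}\partial_H\log\cK_1
=h-\frac{\beta}{k+1}H(1-h^2)q_{k+1}(z)$. By \eqref{eq:q},
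$1-q_{k-1}\le\hat\beta^2$ and $|\partial_hq_{k\pm1}|\le2\hat\beta^2$. Also
$|\chi|\le|h|+\frac12(1-h^2)\le1$ and
$|\partial_h\chi|\le1+2\hat\beta+2\hat\beta^3$. Hence
\begin{equation}\label{eq:theta}
|\theta|\le\hat\beta^2+\tfrac12\hat\beta\le\hat\beta,\qquad
|\partial_h\theta|\le2\hat\beta^2(1+\tfrac12\hat\beta)
+\tfrac12\hat\beta(1+2\hat\beta+2\hat\beta^3)\le\hat\beta .
\end{equation}

\emph{Step 2: the displacement varies little.} We have
$\Delta'=-(H+h_0)\Delta+(1-H^2)D'$, so
\[
\bigl|(\log(\Delta\cosh s))'\bigr|\le|H|+\tfrac12(1-H^2)\le1 .
\]
Put $\Delta_0=\Delta(0)=\tanh D(0)$. Since $\e^{\pm|s|}/\cosh s=1\pm|h_0|$,
integration gives
\begin{equation}\label{eq:Delta}
|\Delta-\Delta_0|\le\Delta_0|h_0|,\qquad |H-\Delta_0|\le2|h_0| .
\end{equation}

\emph{Step 3: the labels concentrate.} As for $\chi$, one has
$|\partial_H\log\cK_0|\le\beta$. Since $\Delta\le1+H$, also
$|H'|\le(1-H^2)(3+H)/2\le1.6$. Let $\mathsf M^2=\langle h_0^2\rangle$.
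Integrating the $s$-derivative of $h_0\cK_0\sech^{k-1}s$ gives
$k\mathsf M^2\le1+1.6\beta\mathsf M$. Therefore
\begin{equation}\label{eq:moment}
\mathsf M\le k^{-1/2}+1.6\beta/k\le0.8\,\varsigma\le0.28 .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:average}--\eqref{eq:moment},
\[
u\ge(1-\hat\beta)\langle\Delta\rangle
\ge(1-\hat\beta)(1-\mathsf M)\Delta_0\ge\Delta_0/2 .
\]
Differentiating \eqref{eq:average} gives
\[
u'=\operatorname{Cov}\bigl(\partial_h\log\cK_0,\ \Delta(1+\theta)\bigr)
+\langle\Delta\,\partial_h\theta\rangle .
\]
By \eqref{eq:Kh}, $\beta^{-1}\partial_h\log\cK_0-H$ ranges over an interval of
length at most $\hat\beta$. The two arguments of the covariance thus have
standard deviations at most
$\beta(2\mathsf M+\hat\beta/2)\le1.67\beta\varsigma$ and
$\Delta_0(\mathsf M+\hat\beta(1+\mathsf M))\le0.97\Delta_0\varsigma$. With
\eqref{eq:small},
\[
\frac{|u'|}{u}\le\frac{1.67\cdot0.97}{8\cdot0.954\cdot0.72}
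+\frac{0.046}{0.954}<0.344<\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
Let $w\in V$, and take $X=\mathcal M^w_D(v)=v\sech D+w\tanh D$ with $D$
deterministic. The score is $\ip v{v'}\sech^2D+\ip{gw}{g'w}\tanh^2D$. Since
$g'$ and $v'$ are independent, the second term cancels in the quotient in
\eqref{eq:mf}. The attention average is then $\lambda X+(1-\lambda)w\tanh D$,
where $\lambda=\lambda_k(\beta\sech^2D)\le1/2$. So $X$ solves \eqref{eq:mf}
when $\dot D=(1-\lambda)\tanh D$, and we take $\underline D=D$.

Let $w\in U$. The rotations act trivially, and the solution is symmetric about
the axis $w$. Label $v$ by $s=\operatorname{artanh}\ip vw$, whose density is
proportional to $\sech^{k-1}s$. The velocity at $x$ is $u_t(\ip xw)\proj xw$,
with $u_t$ given by \eqref{eq:u}. Thus $\partial_tD_t(s)=u_t(H_t(s))$ and
$D_0\equiv\delta$.

By Lemma~\ref{lem:cone}, the strict inequalities $u_t>0$ and
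$|u_t'|<\eta u_t$ hold at $t=0$. Suppose that they hold on $[0,t)$. On this
interval,
\[
\bigl|\partial_t\log(1+D')\bigr|=|u'(H)|(1-H^2)\le\eta\,\partial_tH .
\]
Hence $|\log(1+D_t')|\le\eta(H_t-H_0)\le\eta\Delta_t$. By convexity,
$|D_t'|\le2^{\Delta_t/2}-1\le\Delta_t/2$. The lemma now gives the strict
inequalities at time $t$, so by continuity they hold for all time. In
particular $\max u_t\le2\min u_t$. The function
$\underline D(t)=\delta+\int_0^t\min u_\tau\dd\tau$ has the stated properties.
\end{proof}

\section{Proofs of the condensation and fluctuation estimates}

\subsection{The condensing solution}

Put $y_j=R_jx_j$. The $y_j(0)$ are again independent and uniform. Let $\cH$ be
an $L^2$-Sobolev space of maps $\Phi=(N,Z):\Sph^{d-1}\to\R^d\times\R$ that
embeds in $C^3$. Define
\[
F(g,y)=\e^{\beta\ip{\,\cdot\,}{y}}(g^\top y,1)\in\cH,\qquad
b(g,y,\Phi)=\proj y\,g\,\frac{N(y)}{Z(y)} .
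\]
Extend $F$ and $b$ to $y\ne0$ homogeneously, with degrees $0$ and $1$
respectively. Then \eqref{eq:flow} becomes
\[
\dot y_j=b(R_j,y_j,\Phi^n),\qquad \Phi^n=\frac1n\sum_jF(R_j,y_j).
\]
All averages of $F$ lie in a bounded convex subset of $\cH$ on which
$Z\ge\e^{-\beta}$. On this set, and for $y$ near the sphere, $b$ and $F$ have
bounded Lipschitz derivatives.

In this appendix $\E$, $L^2$ and $L^\infty$ refer to a uniform label
$(g,y)\in\T\times\Sph^{d-1}$, and $v=\Pi_Uy/|\Pi_Uy|$. Let $Y_t(y)$ solve
\[
\dot Y=\proj Y\frac{\E'[\e^{\beta\ip Y{Y'}}\Pi_UY']}{\E'\e^{\beta\ip Y{Y'}}},
\qquad Y_0(y)=y .
\]
Put $\bar\Phi_t=\E F(g,Y_t(y))$ and $\bar\Phi_\infty=\E F(g,v)$. Since
$\E g^\top=\Pi_U$ and $g\Pi_U=\Pi_U$, we have $\dot Y=b(g,Y,\bar\Phi_t)$ for
every $g\in\T$. Write
\[
M_t=D_yb,\qquad B_t=D_\Phi b,\qquad \Gamma_t=D_yF,
\]
evaluated at $(g,Y_t(y),\bar\Phi_t)$, or at $(g,v,\bar\Phi_\infty)$ when
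$t=\infty$. Here $M_t$ does not depend on $g$, while $B_t$ and $\Gamma_t$ are
affine in $g$. Let $G(t,s)$ be the propagator of $\dot\xi=M_t\xi$ on $\R^d$.
Set $\kappa=\beta/k$ and $c_0=\beta\e^{-\beta}/d$. By
Proposition~\ref{prop:critical}, $\kappa\le1/2<\rho$.

\begin{lemma}[Condensation]\label{lem:base}
For $0\le s\le t$,
\[
|Y_t(y)-v|\le\frac{\e^{-c_0t}}{|\Pi_Uy|},\qquad
\norm{Y_t-v}_2+\norm{\bar\Phi_t-\bar\Phi_\infty}\le C\e^{-c_0t},\qquad
\norm{G(t,s)}\le C\e^{\kappa(t-s)} .
\]
\end{lemma}

\begin{proof}
By uniqueness, $Y_t$ commutes with $O(U)\times O(V)$. Averaging over this group
gives $\dot Y=f_t(Y)\proj Y\Pi_UY$, where
\[
f_t(x)=\frac\beta k\,
\frac{\E\bigl[|\Pi_UY_t|^2\,\cI_{k+2}(z_U)\,\cI_{2m}(z_V)\bigr]}
{\E\bigl[\cI_k(z_U)\,\cI_{2m}(z_V)\bigr]},
\]
with $z_U=\beta|\Pi_Ux||\Pi_UY_t|$ and $z_V=\beta|\Pi_Vx||\Pi_VY_t|$. The
function $f_t$ is positive and at most $\kappa$, and its gradient is bounded
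uniformly in $t$. Hence $Y_t$ moves monotonically toward $v$ along a
great-circle arc of length at most $\pi/2$, and $\E|\Pi_UY_t|^2\ge k/d$. The
denominator is at most $\e^\beta$ and each $\cI_p\ge1$, so $f_t\ge c_0$.

The ratio $|\Pi_VY|/|\Pi_UY|$ has logarithmic derivative $-f_t$. This proves
the first bound. The second follows because $\E|\Pi_Uy|^{-2}<\infty$ for
$k\ge3$. A tangent solution of $\dot\xi=M_t\xi$ stays tangent and satisfies
\[
\frac12\frac{\mathrm d}{\mathrm dt}|\xi|^2
=f_t\bigl(|\Pi_U\xi|^2-|\Pi_UY|^2|\xi|^2\bigr)
+\frac{\ip{\nabla f_t}\xi\ip{\dot Y}\xi}{f_t}
\le(\kappa+C|\dot Y|)\,|\xi|^2 .
\]
Since $\int|\dot Y|\dd t\le\pi/2$, this bounds $G$ on tangent vectors. On
radial vectors, homogeneity gives $G(t,s)Y_s=Y_t$.
\end{proof}

\subsection{The asymptotic amplitude}

Define $L_t\xi=M_t\xi+B_t\E[\Gamma_t\xi]$ on $\R^d$-valued fields
$\xi\in L^\infty$, and let $S(t,s)$ be its propagator. The limit $L_\infty$
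vanishes on radial fields and equals $g\cL g^\top$ on tangent fields. By
Proposition~\ref{prop:spectrum}, $\e^{t(L_\infty-\rho)}$ is a contraction on
$L^2$. As $t\to\infty$ it converges in operator norm to the orthogonal
projection $\mathsf P$ onto $\{g\proj vw:w\in E\}$.

\begin{lemma}[Linear growth]\label{lem:amplitude}
On $L^\infty$ one has $\norm{S(t,s)}\le C\e^{\rho(t-s)}$ for $t\ge s$. There
are linear maps $\Lambda_s:L^\infty\to E$ with
$\norm{\Lambda_s}\le C\e^{-\rho s}$, $\Lambda_s=\Lambda_tS(t,s)$ and
$\Lambda_0\ne0$, such that for each $s$,
\[
\sup_{\norm\xi_\infty\le1}
\norm{\e^{-\rho t}S(t,s)\xi-g\proj v\Lambda_s\xi}_2\longrightarrow0
\qquad(t\to\infty).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:base} gives
$\norm{(L_t-L_\infty)\xi}_2\le C\e^{-c_0t}\norm\xi_\infty$. Let
$\norm\xi_\infty\le1$, $\xi(t)=S(t,s)\xi$, and
$\mathsf n(t)=\sup_{s\le\tau\le t}\e^{-\rho(\tau-s)}\norm{\xi(\tau)}_2$.
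Duhamel's formula around $G$, together with $\kappa<\rho$, gives
$\norm{\xi(t)}_\infty\le C\e^{\rho(t-s)}(1+\mathsf n(t))$. Duhamel's formula
around $L_\infty$ is
\[
\xi(t)=\e^{(t-s)L_\infty}\xi
+\int_s^t\e^{(t-\tau)L_\infty}(L_\tau-L_\infty)\xi(\tau)\dd\tau .
\]
It gives $\mathsf n(t)\le1+C\int_s^t\e^{-c_0\tau}(1+\mathsf n(\tau))\dd\tau$.
By Gr\"onwall's inequality $\mathsf n\le C$, which bounds $S$. Dominated
convergence in the same formula gives the stated limit, with $\Lambda_s$
defined by
\[
g\proj v\Lambda_s\xi=\e^{-\rho s}\mathsf P\xi
+\int_s^\infty\e^{-\rho\tau}\mathsf P(L_\tau-L_\infty)\xi(\tau)\dd\tau .
\]
The integral is $O(\e^{-(\rho+c_0)s})$. This bounds $\Lambda_s$ and shows that
$\Lambda_s\ne0$ for large $s$. The identity $\Lambda_s=\Lambda_tS(t,s)$ follows
from the limit. Since $S(s,0)$ is invertible, $\Lambda_0\ne0$.
\end{proof}

Regard $B_s$ as a map $\cH\to L^\infty$, and put
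$\Theta_s=\Lambda_sB_s:\cH\to E$. Define the sampling error and its amplitude
by
\begin{equation}\label{eq:zeta}
r_n(t)=\frac1n\sum_jF\bigl(R_j,Y_t(y_j(0))\bigr)-\bar\Phi_t,\qquad
\zeta_n=\sqrt n\int_0^\infty\Theta_sr_n(s)\dd s .
\end{equation}
None of $\omega_\ell$, $2\omega_\ell$, or $\omega_\ell\pm\omega_{\ell'}$ with
$\ell\ne\ell'$ lies in $2\pi\mathbb Z$. Summing geometric series therefore
gives
\begin{equation}\label{eq:equi}
\Bigl\lVert\frac1n\sum_jp(R_j)-\E p(g)\Bigr\rVert\le\frac Cn\sup_\T\norm p
\end{equation}
for every polynomial $p$ of degree at most two with values in a normed space.

\begin{lemma}[A nondegenerate Gaussian seed]\label{lem:clt}
$\zeta_n\Rightarrow N(0,\sigma^2I_E)$ for some $\sigma>0$.
\end{lemma}

\begin{proof}
We have $\zeta_n=n^{-1/2}\sum_j\psi(R_j,y_j(0))$, where
\[
\psi(g,y)=\int_0^\infty\Theta_s\bigl[F(g,Y_s(y))-\bar\Phi_s\bigr]\dd s .
\]
The function $\psi$ is bounded, continuous and affine in $g$, and $\E\psi=0$.
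By \eqref{eq:equi} and Lindeberg's theorem, $\zeta_n\Rightarrow N(0,\Sigma)$
with $\Sigma=\int_\T\operatorname{Cov}_y\psi(g,y)\dd g$.

To see that $\Sigma\ne0$, note that
$D_y\psi=\int_0^\infty\Theta_s\Gamma_sG(s,0)\dd s$ converges uniformly, because
$\kappa<\rho$. For $\xi\in L^\infty$, the relation
$\dot\Lambda_s=-\Lambda_sL_s$ gives
\[
\frac{\mathrm d}{\mathrm ds}\Lambda_sG(s,0)\xi
=-\Theta_s\E[\Gamma_sG(s,0)\xi].
\]
Since $\Lambda_sG(s,0)\xi\to0$, integration yields
$\Lambda_0\xi=\E[D_y\psi\,\xi]$. If $\Sigma$ vanished, then $\psi$ would not
depend on $y$, and $\Lambda_0$ would vanish. This contradicts
Lemma~\ref{lem:amplitude}.

Let $Q$ belong to the group generated by $O(U)$, $\T$ and the permutations of
the planes. The map $(g,y)\mapsto(QgQ^\top,Qy)$ preserves the law of the label,
and all the constructions above are equivariant under it. Hence
$\psi(QgQ^\top,Qy)=Q\psi(g,y)$ and $Q\Sigma Q^\top=\Sigma$. This group acts
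irreducibly on $U$ and on $V$, so $\Sigma$ is a multiple of $I_E$.
\end{proof}

\subsection{The finite system up to the escape time}

Let $\cV(t,s)=\E[\Gamma_tG(t,s)B_s]$, an operator on $\cH$. Let $\cV_n(t,s)$ be
the average of the same integrand over the labels $(R_j,y_j(0))$. For $K\ge1$,
let $\cG_n(K)$ be the event that
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item $\norm{r_n(t)}\le Kn^{-1/2}\e^{\kappa t}$ for all $t\ge0$;
\item $\norm{\cV_n(t,s)-\cV(t,s)}\le n^{-1/10}\e^{\kappa(t-s)}$ for
$0\le s\le t\le\log n$;
\item $K^{-1}\le|\zeta_n|\le K$ and $\frac1n\sum_j|\Pi_Uy_j(0)|^{-1}\le K$;
\item the empirical law of $(R_j,v_j)$ is within Wasserstein distance
$\varpi_n$ of $\nu\otimes\mathrm{Unif}\,\Sph(U)$.
\end{enumerate}
Here $\nu$ is Haar measure on the closure of $\{R_j\}$. By equidistribution and
the law of large numbers, we can fix a sequence $\varpi_n\to0$ for which (G4)
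has probability $1-o(1)$. We claim that
\begin{equation}\label{eq:good}
\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P(\cG_n(K))=1 .
\end{equation}
By independence and \eqref{eq:equi}, $r_n(t)$ and $\dot r_n(t)$ have
mean-square norm $O(1/n)$, uniformly in $t$. Markov's inequality, applied to
$\norm{r_n(0)}+\int_0^\infty\e^{-\kappa s}\norm{\dot r_n(s)}\dd s$, handles
(G1). For (G2), the operators $\e^{-\kappa(t-s)}\Gamma_tG(t,s)B_s$ have rank at
most $d$, are quadratic in $g$, and are uniformly bounded and Lipschitz in
$(t,s)$. Their empirical average thus has mean-square Hilbert--Schmidt error
$O(1/n)$. Chebyshev's inequality on a grid of mesh $n^{-1/8}$ shows that (G2)
fails with probability $O(n^{1/4+1/5-1}\log^2n)$. Condition (G3) is handled by
Lemma~\ref{lem:clt} and Markov's inequality. This proves \eqref{eq:good}.

\begin{lemma}[Pathwise expansion]\label{lem:finite}
Put $\eps(t)=n^{-1/2}\e^{\rho t}=\e^{\rho(t-T_n)}$. For each $K$ there are
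$C_K$ and $\eps_K\in(0,1)$ such that the following holds on $\cG_n(K)$ for
large $n$, whenever $\eps(t)\le\eps_K$:
\[
\max_j|x_j(t)-Y_t(x_j(0))|\le C_K\eps(t).
\]
If also $t\ge T_n/2$ and $|\Pi_Ux_j(0)|\ge1/\log n$, then, with a uniform
$o(1)$,
\[
|x_j(t)-v_j-\eps(t)\proj{v_j}\zeta_n|\le C_K\eps(t)^2+o(1).
\]
\end{lemma}

\begin{proof}
All times considered satisfy $t\le T_n<\log n$. Put
$\xi_j=y_j-Y_t(y_j(0))$ and $\phi=\Phi^n-\bar\Phi_t$. A superscript $j$ denotes
evaluation at the label $(R_j,y_j(0))$. Suppose that
$\norm\phi+\max_j|\xi_j|\le A\eps$ on $[0,t]$. Taylor expansion of $b$ and
Lemma~\ref{lem:base} give
\begin{equation}\label{eq:xi}
\xi_j(t)=\int_0^tG^j(t,s)B^j_s\phi(s)\dd s+O(A^2\eps(t)^2).
\end{equation}
Taylor expansion of $F$ gives
$\phi=r_n+\frac1n\sum_j\Gamma^j_t\xi_j+O(A^2\eps^2)$. Using \eqref{eq:xi} and
(G2), we obtain the Volterra equation
\[
\phi(t)=\int_0^t\cV(t,s)\phi(s)\dd s+J(t),\qquad
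J=r_n+O(An^{-1/10}\eps+A^2\eps^2).
\]
Its solution is
\[
\phi(t)=J(t)+\int_0^t\E\bigl[\Gamma_tS(t,s)B_sJ(s)\bigr]\dd s ,
\]
because $\xi(t)=\int_0^tG(t,s)B_s\phi(s)\dd s$ satisfies
$\phi=J+\E[\Gamma_t\xi]$ and $\dot\xi=L_t\xi+B_tJ$. Let $\phi^{\rm lin}$ be the
same expression with $r_n$ in place of $J$. Lemma~\ref{lem:amplitude} and (G1)
give
\begin{equation}\label{eq:phi}
\norm{\phi^{\rm lin}}\le CK\eps,\qquad
\norm{\phi-\phi^{\rm lin}}\le C\bigl(An^{-1/10}\log n+A^2\eps\bigr)\eps .
\end{equation}
Together with \eqref{eq:xi}, this yields
\[
\norm\phi+\max_j|\xi_j|\le C_1\bigl(K+An^{-1/10}\log n+A^2\eps\bigr)\eps
\]
for some $C_1\ge1$. Take $A=2C_1K$. For large $n$ and small $\eps_K$ the right
side is strictly less than $A\eps$, so the assumed bound persists by
continuity. Since $Y_t$ commutes with $R_j$, this is the first claim.

By Lemma~\ref{lem:amplitude}, \eqref{eq:zeta} and dominated convergence,
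\[
\phi^{\rm lin}(t)/\eps(t)\longrightarrow
\E\bigl[\Gamma_\infty\,g\proj v\zeta_n\bigr]\qquad(t\to\infty),
\]
uniformly in $n$ and over outcomes satisfying (G1). If
$|\Pi_Ux_j(0)|\ge1/\log n$, then by Lemma~\ref{lem:base} the quantities
$Y_s(y_j(0))$, $M^j_s$ and $B^j_s$ are within $o(1)$ of their limits for all
$s\ge T_n/4$. Insert \eqref{eq:phi} in \eqref{eq:xi}. Up to an error
$O_K(\eps^2)+o(1)$, we find
\[
\xi_j(t)=\eps(t)\,(\rho-M^j_\infty)^{-1}B^j_\infty
\E\bigl[\Gamma_\infty\,g\proj v\zeta_n\bigr]
=\eps(t)\,R_j\proj{v_j}\zeta_n .
\]
The last equality is the eigenvalue equation of $L_\infty$, which holds at
every $(g,v)$ by continuity. Applying $R_j^\top$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
The limit law of $\zeta_n$ is Lemma~\ref{lem:clt}. Choose $K$ using
\eqref{eq:good}. By (G3), the fraction of indices with
$|\Pi_Ux_j(0)|<1/\log n$ is at most $K/\log n$. When $\eps(t)\le\eps_K$, both
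bounds follow from (G3) and Lemmas~\ref{lem:base} and~\ref{lem:finite}. When
$\eps(t)>\eps_K$, they hold trivially after enlarging $C$.
\end{proof}

\section{Proofs of the selection theorems}

\subsection{Following a connecting orbit}

Let $g$, $v$ and $X^\delta$ be as in Section~\ref{sec:equator}, with
$w\in\Sph(E)$. Put $t_\delta=\rho^{-1}\log(1/\delta)$.

\begin{lemma}[Shadowing]\label{lem:shadow}
Fix $A,L>0$. Let $X$ solve \eqref{eq:mf} with
$\norm{X_0-v-\delta\proj vw}_\infty\le A\delta^2$. For all small $\delta$,
\[
\sup_{0\le t\le t_\delta+L}\norm{X_t-X^\delta_t}_\infty\le C_{A,L}\,\delta .
\]
The constants do not depend on the probability space. Under the hypotheses of
Theorem~\ref{thm:main}, $\E|X^\delta_{t_\delta+L}-w|\to0$ as $L\to\infty$,
uniformly in $w$ and in small $\delta$.
\end{lemma}

\begin{proof}
Near $v$, use the coordinate $\xi=\proj vX$. Then
$\dot\xi=\cL\xi+\mathcal N(\xi)$, where $\mathcal N(0)=0$ and
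\[
\norm{\mathcal N(\xi)-\mathcal N(\tilde\xi)}_\infty
\le C(\norm\xi_\infty+\norm{\tilde\xi}_\infty)\norm{\xi-\tilde\xi}_\infty .
\]
The operator $\cL+\lambda_k(\beta)\Pi_V$ is bounded from $L^2$ to $L^\infty$.
Duhamel's formula and Proposition~\ref{prop:spectrum} therefore give
$\norm{\e^{t\cL}}\le C\e^{\rho t}$ on $L^\infty$.

For small $\delta$ both initial coordinates have norm at most $2\delta$. By a
continuity argument, both remain at most $C\delta\e^{\rho t}$ until time
$t_\delta-L_0$, where $L_0$ is a large constant. On this interval
$\int\delta\e^{\rho t}\dd t\le1/\rho$. Gr\"onwall's inequality then bounds
their difference by $C_A\delta^2\e^{\rho t}\le C_A\delta$. The Lipschitz bound
for \eqref{eq:mf} extends this over the remaining time $L_0+L$.

Until time $t_\delta-L_0$, the coordinate of $X^\delta$ is
$\delta\e^{\rho t}\proj vw+O(\delta^2\e^{2\rho t})$. If $L_0$ is large enough,
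it follows that
$\norm{X^\delta_{t_\delta-L_0}-v}_\infty\ge\frac12\e^{-\rho L_0}$. Since
$|\mathcal M^w_D(v)-v|\le D$, Proposition~\ref{prop:orbit} gives
$\underline D(t_\delta-L_0)\ge\frac14\e^{-\rho L_0}$. Its differential
inequality then shows that $\underline D(t_\delta+L)\to\infty$, uniformly in
$\delta$.
\end{proof}

\subsection{Capture of the remaining tokens}

The mean-field limit controls most of the tokens, but not all. The next lemma
deals with the rest, uniformly in $n$ and for all time.

\begin{lemma}[Capture]\label{lem:capture}
There are $\alpha_0,C>0$, depending only on $\beta$, with the following
property. Suppose that $\alpha\le\alpha_0$ and
$\frac1n\sum_j|x_j(t_0)-w|\le\alpha^2$ for a unit vector $w$. Then there is a
unit vector $x_\infty$ such that every token converges to $\pm x_\infty$, and
\[
|x_\infty-w|+\sup_{t\ge t_0}\frac1n\sum_j|x_j(t)-x_\infty|\le C\alpha .
\]
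Both signs occur only for a null set of initial states.
\end{lemma}

\begin{proof}
Put $\mathsf a=\e^{-2\beta}$, so that
$\mathsf a/n\le A_{ij}\le1/(\mathsf an)$. Let
$I=\{j:|x_j(t_0)-w|\le\alpha\}$. At most $\alpha n$ indices lie outside $I$.
Fix $o\in I$. Let $\theta_j$ be the angle between $x_j$ and $x_o$, and let
$\mathsf D$ be the angular diameter of the tokens indexed by $I$. Set
\[
\Xi=\frac1n\sum_{j\notin I}\theta_j,\qquad
\mathsf S=\frac1n\sum_{j\notin I}\sin\theta_j,\qquad
\mathsf R=\mathsf D+\mathsf S/\mathsf a .
\]
These functions are Lipschitz in time. The following inequalities hold almost
everywhere while $\mathsf D\le1/2$, provided $\alpha_0$ is small.

Each attention average has component at least
$\cos\frac12-2\alpha/\mathsf a\ge\frac12$ along $x_o$. Its component orthogonal
to $x_o$ has norm at most $\mathsf R$. Hence
\[
|\dot x_o|\le\mathsf R,\qquad
\dot\theta_j\le-\tfrac12\sin\theta_j+2\mathsf R,\qquad
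\dot\Xi\le-\tfrac12\mathsf S+2\alpha\mathsf R .
\]
Suppose $\mathsf D>0$, and let $i,i'\in I$ attain it. Let $\tau_i,\tau_{i'}$ be
the unit tangents pointing from each of these tokens toward the other. For
$l\in I$, both $\ip{x_l}{\tau_i}$ and $\ip{x_l}{\tau_{i'}}$ are nonnegative,
and their sum is
\[
\tan(\mathsf D/2)\ip{x_l}{x_i+x_{i'}}\ge\mathsf D\cos\mathsf D .
\]
For $l\notin I$, each is at most $\sin\theta_l+\mathsf D$ in absolute value.
Thus
\[
\dot{\mathsf D}\le-\mathsf a(1-\alpha)\mathsf D\cos\mathsf D
+\frac2{\mathsf a}(\mathsf S+\alpha\mathsf D)
\le-\frac{\mathsf a}2\mathsf D+\frac2{\mathsf a}\mathsf S .
\]
This also holds almost everywhere on $\{\mathsf D=0\}$. For
$\alpha\le\mathsf a^2/64$, the quantity $\mathsf W=\mathsf D+8\Xi/\mathsf a$
therefore satisfies
\[
\dot{\mathsf W}\le-\frac{\mathsf a}2\mathsf R
+\frac{16\alpha}{\mathsf a}\mathsf R\le-\frac{\mathsf a}4\mathsf R .
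\]
Since $\mathsf W(t_0)\le C\alpha$, the condition $\mathsf D\le1/2$ persists and
$\int_{t_0}^\infty\mathsf R\dd t\le C\alpha$. So $x_o$ converges to some
$x_\infty$ along a path of length $O(\alpha)$, and the displayed bound follows.
The function $\mathsf R$ is Lipschitz and integrable, so it tends to zero. Each
token thus converges to $\pm x_\infty$.

Consider a state $x_j=\epsilon_jx_\infty$ with both signs $\epsilon_j=\pm1$
present. Variations of the weights multiply $\proj{x_i}x_j=0$, so the Jacobian
there is
\[
\Bigl(A-\operatorname{diag}\bigl(\textstyle\sum_jA_{ij}\epsilon_i\epsilon_j
\bigr)\Bigr)\otimes I_{d-1}.
\]
The first factor has positive off-diagonal entries and positive row sums. By
the Perron--Frobenius theorem it has a positive eigenvalue. The center-stable
manifold theorem \cite[Theorem~III.7]{shub} then gives a neighborhood of the
state such that all orbits of the time-one map remaining in it lie on a
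submanifold of positive codimension. Finitely many such neighborhoods cover
these states, and the time-one map is a diffeomorphism. The initial states
converging to them therefore form a null set.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sharp}]
Fix $K$ and $L$, and then a small $\delta\le\eps_K/K$. On $\cG_n(K)$ put
\[
w_n=\zeta_n/|\zeta_n|,\qquad T_n^*=T_n-\rho^{-1}\log|\zeta_n|,\qquad
s_n=T_n^*-t_\delta .
\]
Then $|T_n^*-T_n|\le\rho^{-1}\log K$ and $\eps(s_n)\zeta_n=\delta w_n$.

Take any sequence of outcomes in $\cG_n(K)$. Along a subsequence,
$w_n\to w\in\Sph(E)$, and the empirical law of $(R_j,v_j,x_j(s_n))$ converges
to the law of some triple $(g,v,X_0)$. By (G4), $v$ is uniform on $\Sph(U)$ and
independent of $g$. By Lemma~\ref{lem:finite} and (G3),
\[
|X_0-v-\delta\proj vw|\le C_KK^2\delta^2\quad\text{almost surely}.
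\]
The empirical law of the tokens at time $s_n+t$ converges to the law of $X_t$,
uniformly for $t\le t_\delta+L$. By Lemma~\ref{lem:shadow}, $X_t$ is within
$C_{K,L}\delta$ of $X^\delta_t$ on this interval.

Suppose first that $\beta>\beta_k$, so that $X_t^\delta\in U$. Given $\tau$,
choose $L$ large and $\delta$ small enough that
$s_n\le T_n+\tau\le T_n^*+L$. Then
$\limsup_n a_V(T_n+\tau)\le(C_{K,L}\delta)^2$, uniformly on $\cG_n(K)$. Letting
$\delta\to0$ and using \eqref{eq:good} proves Theorem~\ref{thm:sharp}(iii).
Part (i) follows from \eqref{eq:plateau}.

Now assume the hypotheses of Theorem~\ref{thm:main}, and let
$\alpha\le\alpha_0$. By the second part of Lemma~\ref{lem:shadow}, we can
choose $L$ and then $\delta$ so that
\[
\frac1n\sum_j|x_j(T_n^*+L)-w_n|\le\alpha^2
\]
on $\cG_n(K)$ for all large $n$. Apply Lemma~\ref{lem:capture}. Almost surely
on this event, all tokens converge to one point $x_\infty$ with
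$|x_\infty-w_n|\le C\alpha$, and their mean distance from it is at most
$C\alpha$ after time $T_n^*+L$. Since $\alpha$ and $K$ are arbitrary, this
proves consensus with probability tending to one, the convergence
$x_\infty-w_n\to0$, and the upper bound on the collapse time.
Lemma~\ref{lem:clt} gives the limit law. Theorem~\ref{thm:sharp}(ii) follows as
well.

For the lower bound on the collapse time, note that
\[
\frac1n\sum_j|x_j-x_\infty|\ge1-\Bigl|\frac1n\sum_jv_j\Bigr|
-\frac1n\sum_j|x_j-v_j| .
\]
By \eqref{eq:plateau} and (G4), at time $T_n-L$ the right side is at least
$1-C_K\e^{-\rho L}-o(1)$ on $\cG_n(K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
At a consensus point with energies $a_\ell$ in the rotated planes, the scores
are $1-a+\sum_\ell a_\ell\cos(\omega_\ell(i-j))$, where $a=\sum_\ell a_\ell$.
Hence $\e^{-2\beta a}\le nA_{ij}\le\e^{2\beta a}$, and Doeblin's bound gives
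$\gamma_n\ge\e^{-2\beta a}$. The spectrum of $A$ lies in $[0,1]$ \cite{ye}, so
$\gamma_n\le1$. Above $\beta_k$, Theorem~\ref{thm:main} gives $a\to0$, which
proves the first claim.

Below $\beta_k$, use that the plane energies of a uniform point of $\Sph(V)$
are uniform on the simplex. Up to a constant factor, the unnormalized kernel is
\[
\sum_{l\in\mathbb Z^m}\hat w_l\,\e^{\mathrm i\ip l\omega(i-j)},\qquad
\hat w_l=\prod_\ell I_{l_\ell}(\beta a_\ell).
\]
The series converges absolutely, uniformly in the energies. Under rational
independence, the vectors $n^{-1/2}(\e^{\mathrm i\ip l\omega j})_j$ are
asymptotically orthonormal, and all row sums are $n(\hat w_0+o(1))$. Truncating
the series shows that the second eigenvalue of $A$ tends to
$\max_{l\ne0}\hat w_l/\hat w_0=(I_1/I_0)(\beta\max_\ell a_\ell)$, uniformly in
the energies.
\end{proof}

\end{document}
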